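# Minimax Sample Complexity of InfoMax Representation Learning via Unbiased Proper Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Many representation learners choose encoders for two paired views so that the codes keep the mutual information of the views. With $K$ codes per view, measuring that information takes about $K^2/\log K$ pairs, and it has been unclear whether choosing the encoders costs as much. We consider a class of $2^d$ encoder pairs whose best member loses at most $\eta$ nats, with no model for the dependence between the codes. Up to logarithmic factors, the minimax information loss from $N$ pairs is
$$
\min\Big\{1,\ \eta+\sqrt{\frac{\eta K^2}{N}}+\frac{K\,(d\min\{N,K^2\})^{1/4}+d}{N}\Big\}.
$$
If the class contains sufficient encoders and $d\le K^2/\log^{12}K$, a small constant loss takes $\Theta(K^{4/3}d^{1/3})$ pairs. Maximizing empirical mutual information, or InfoNCE with a free score table, can fail with order $K^2$ pairs. Our learner compares encoders by unbiased estimates of a proper score that changes from one input to the next.

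## 1 Introduction

A representation is useful when it keeps what one view of the data says about another. This InfoMax principle (Linsker, 1988) underlies word clustering (Brown et al., 1992), the information bottleneck (Tishby et al., 1999), co-clustering (Dhillon et al., 2003), learning of discrete codes (McAllester, 2018; Ji et al., 2019) and contrastive learning (van den Oord et al., 2018). Recent theory shows that the information lost by a pair of encoders controls their error on downstream tasks (Oko et al., 2025; Lin and Mei, 2025).

This raises a question of sample complexity: how many pairs does it take to find encoders that lose little information? Two sizes matter. A class with $2^d$ members is harder to search as $d$ grows. A code with $K$ values produces $K^2$ pairs of codes, and each pair has its own unknown probability.

The usual analyses pay for all of these pairs. Shamir et al. (2010) bound the error of empirical mutual information. Oko et al. (2025) and Lin and Mei (2025) bound the loss of contrastive learning through the complexity of the whole score class, under boundedness conditions. An unrestricted score table adds $K^2$ parameters to that class. Better estimators of information save only a logarithm, since estimating entropy on $K^2$ symbols takes order $K^2/\log K$ samples (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016).

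These results concern measuring the objective or fitting the dependence between the codes. McAllester and Stratos (2020) point out that objectives such as Brown clustering inherit the limits on measuring information. That leaves open whether *optimizing* the objective is equally hard. We settle this question up to logarithmic factors.

We make three contributions.

- **The minimax rate.** We prove matching upper and lower bounds in $N$, $K$, $d$ and the approximation error $\eta$. We assume nothing about code frequencies or density ratios.
- **A learner that does not estimate information.** It compares two encoders at each input, using only as many labels as both can supply there. The comparison remains informative when almost every pair of codes is unobserved.
- **Sample budgets.** We identify three regimes of sample complexity and show that empirical InfoMax is polynomially suboptimal.

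We know of no earlier minimax rate for this problem. The saving comes from near-sufficiency of some member of the class, and the theorem shows how it fades as $\eta$ grows.

**Notation.** Logarithms are natural and $[K]=\{1,\dots,K\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Throughout,
$$
D:=\min\{N,K^2\},\qquad \ell:=\log(eNK),\qquad H_k:=\sum_{j=1}^k\frac1j .
$$

## 2 Preliminary

**InfoMax background.** Given code pairs $(A_i,B_i)_{i\le N}$, empirical InfoMax maximizes the mutual information of their empirical distribution over the encoders. By the Gibbs variational principle, this criterion equals
$$
\sup_{s>0}\ \frac1N\sum_{i}\log\frac{s(A_i,B_i)}{N^{-1}\sum_j s(A_i,B_j)} .
$$
It is therefore also full-batch InfoNCE with a free $K\times K$ score table.

### 2.1 Problem Setup

**Paired views and encoders.** Let $(X,Y)\sim P$ take values in a product of standard Borel spaces. An encoder pair is $f=(g,h)$, with measurable $g:\mathcal X\to[K]$ and $h:\mathcal Y\to[K]$. Its information loss is
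$$
\mathcal L(f):=I(X;Y)-I\big(g(X);h(Y)\big).
$$
The pair is *sufficient* if $\mathcal L(f)=0$. Stochastic encoders are covered by appending independent noise to each view. A learner knows a class $\mathcal F$, sees $N$ independent pairs, and returns a member $\widehat f\in\mathcal F$. It may randomize.

**Scores with a label budget.** Split the data into *pilot*, *reference* and *validation* samples, each of size $n=\lfloor N/3\rfloor$. Put $\tau=144\ell$. Draw, once for all encoders, independent variables $M_{a,k}\sim\mathrm{Poi}(k/8)$ for $a\in[K]$ and integers $\tau\le k\le n$.

For an encoder $g$, let $c_a$ be the number of pilot points with $g(X)=a$. The *budget* of this code is
$$
m_g(a):=\tfrac18\,c_a\,\mathbf 1\{c_a\ge\tau\}.
$$
If the budget is positive, take the first $M_{a,c_a}$ reference pairs with $g(X)=a$, or all of them if there are fewer. Given $h$, let $\xi_{ab}$ count those with $h(Y)=b$.

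For $0<\rho\le1$, put $u_\rho(k):=\mathbb E H_{\mathrm{Bin}(k,\rho)}$ and $\pi_\rho(k):=1-(1-\rho)^k$. For $0<m\le m_g(a)$ and $\rho=m/m_g(a)$, define
$$
\widehat S^{g,h}_m(a,b):=u_\rho(\xi_{ab})+\frac1m\sum_{b'}\pi_\rho(\xi_{ab'})-\frac1{m_g(a)}\sum_{b'}\xi_{ab'},
\qquad \widehat S^{g,h}_0:=0. \tag{1}
$$
This rates how well about $m$ labels drawn from code $a$ predict a new label $b$.

**The tournament.** To compare $g'$ with $g$, use the smaller budget at each input:
$$
m(x):=\min\{m_g(g(x)),\,m_{g'}(g'(x))\}.
$$
Averaging over the validation sample, set
$$
T_X(g',g;h):=\frac1n\sum_i\Big[\widehat S^{g',h}_{m(X_i)}\big(g'(X_i),h(Y_i)\big)-\widehat S^{g,h}_{m(X_i)}\big(g(X_i),h(Y_i)\big)\Big].
$$
Define $T_Y(h',h;g)$ by exchanging the views. The learner returns
$$
\widehat f\in\arg\min_{(g,h)\in\mathcal F}\ \max_{(g',h')\in\mathcal F}\ \max\{T_X(g',g;h'),\,T_Y(h',h;g')\}. \tag{2}
$$
It does not use $\eta$.

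### 2.2 Assumptions

**Assumption 1 (Class size).** $|\mathcal F|\le2^d$ for an integer $d\ge1$.

This restricts only the encoders. The joint law of their codes is arbitrary. Remark 1 extends the upper bound to infinite classes.

**Assumption 2 (Approximate sufficiency).** Some $f^\star=(g^\star,h^\star)\in\mathcal F$ has $\mathcal L(f^\star)\le\eta$, where $0\le\eta\le1$.

For $\eta=0$, the views depend on each other only through their codes, as in a class-based bigram model. The assumption implies $\mathcal L(f)\le\log K+1\le\ell$ for every $f$.

The minimax loss is
$$
\mathcal R(N,K,d,\eta):=\sup_{\mathcal F}\ \inf_{\widehat f}\ \sup_P\ \mathbb E\,\mathcal L(\widehat f),
$$
where the spaces, the class and $P$ range over all choices that satisfy both assumptions.

## 3 Main Results

### 3.1 The Minimax Scaling Law

We first reduce the loss to two prediction problems, each with $K$ labels.

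**Proposition 1 (Loss decomposition).** *Under Assumption 2, every $f=(g,h)$ satisfies*
$$
\mathcal L(f)\le2\eta+I\big(X;h^\star(Y)\mid g(X)\big)+I\big(Y;g^\star(X)\mid h(Y)\big).
$$
*Moreover, $I(X;h(Y)\mid g^\star(X))\le\eta$ and $I(Y;g(X)\mid h^\star(Y))\le\eta$.*

**Theorem 1 (Minimax information loss).** *Let $N,K\ge3$ and define*
$$
\Phi:=\underbrace{\eta}_{\text{approximation}}
+\underbrace{\sqrt{\frac{\eta K^2}{N}}}_{\text{cross term}}
+\underbrace{\frac{K(dD)^{1/4}}{N}}_{\text{code pairs}}
+\underbrace{\frac dN}_{\text{search}} .
$$

*(a) Under Assumptions 1 and 2, the learner (2) satisfies*
$$
\mathbb E\,\mathcal L(\widehat f)\lesssim\Phi\log\Big(e+\frac1\Phi\Big)+\frac{\ell^2K\sqrt d+\ell^3d}{N}.
$$

*(b) The minimax loss satisfies*
$$
\mathcal R\gtrsim\min\Big\{1,\ \eta+\frac1{\ell^2}\sqrt{\frac{\eta K^2}{N}}+\frac{K(dD)^{1/4}}{N}+\frac dN\Big\}.
$$

*Consequently, $\ell^{-2}\min\{1,\Phi\}\lesssim\mathcal R\lesssim\ell^3\min\{1,\Phi\}$.*

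**Interpretation of the rate.** The quantity $D$ bounds the number of code pairs that a sample can occupy. When $\eta=0$, we only need the sign of a comparison, so a sampling effect shared by both encoders is harmless. The occupied pairs then contribute a fluctuation $\sqrt{dD}/N$, in place of the bias of order $D/N$ that affects empirical information.

The cross term is the price of misspecification. It is dominated by the code-pair term when $\eta\le\sqrt{dD}/N$. At $\eta=K^2/N$ it reaches the parameter-counting rate $K^2/N$.

**Proof sketch.** The score (1) estimates without bias a proper score, meaning one whose expectation is largest at the true label distribution. Its regret is at least a KL divergence smoothed at scale $1/m$. Since properness holds at each input, $m$ may vary with the input. This lets us compare encoders with very different code frequencies.

Apart from rare inputs, the average smoothing mass $K/m(X)$ is $O(K^2/N)$. A regret $\sigma$ therefore implies an information loss of about $\sigma+\sqrt{\sigma K^2/N}$. Properness also cancels the leading fluctuation of the reference counts, which leaves constant variance per occupied pair. Up to logarithms, the tournament attains $\sigma\lesssim\eta+(\sqrt{dD}+d)/N$.

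For the lower bound, we spread the evidence over many rare code pairs and mask their collisions with uninformative pairs. When $\eta>0$, a few misleading pairs can cancel those collisions almost exactly.

### 3.2 Sample Budgets

Let $N(\epsilon)$ be the least $N\ge3$ with $\mathcal R(N,K,d,0)\le\epsilon$.

**Proposition 2 (Sample complexity).** *Let $\epsilon$ be below a small absolute constant. Up to powers of $\log(Kd/\epsilon)$, the following hold.*

1. ***Sparse regime.*** *If $d\le K^2$ and $\epsilon\ge(d/K^2)^{1/4}$, then $N(\epsilon)$ has order $K^{4/3}d^{1/3}\epsilon^{-4/3}$.*
2. ***Dense regime.*** *If $d\le K^2$ and $\epsilon\le(d/K^2)^{1/4}$, then it has order $K^{3/2}d^{1/4}\epsilon^{-1}$.*
3. ***Search-limited regime.*** *If $d\ge K^2$, then it has order $d/\epsilon$.*

*For fixed $\epsilon$ and $d\le K^2/\log^{12}K$, we have $N(\epsilon)=\Theta(K^{4/3}d^{1/3})$, with constants depending only on $\epsilon$.*

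The standard criterion does not reach this budget.

**Proposition 3 (Empirical InfoMax).** *There is an instance with $d=1$ and $\eta=0$ on which empirical InfoMax has expected loss at least $\frac12\log2$ whenever $K\le N\le K^2/200$.*

## 4 Inspirations and Limitations

The closest earlier work is in distribution testing. Closeness on $Q$ symbols can be tested with order $Q^{2/3}$ samples (Batu et al., 2013; Chan et al., 2014). Later work treats Hellinger distance (Diakonikolas and Kane, 2016), high confidence (Diakonikolas et al., 2021) and tolerance (Canonne et al., 2022). Our rate has the shape of these results with $Q=K^2$. Our lower bounds adapt their masking of light symbols by heavy ones, and the moment matching of Wu and Yang (2016).

Sufficiency, however, is a statement of conditional independence. Testing that among three $K$-valued variables takes order $K^{7/4}$ samples (Canonne et al., 2018). Our upper bound is smaller because it only has to decide which of two encoders is better, given that one of them is nearly sufficient.

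The learner also uses known ideas. Scores that stay proper when a forecast is seen only through samples appear in Ferro (2014) and Kimpara et al. (2023). Harmonic-number corrections to entropy appear in Grassberger (2003). Rule (2) has the min–max form of Baraud et al. (2017). We add the matching of budgets at each input and its analysis for arbitrary code frequencies.

The result has three limitations.

- **Discrete codes.** Continuous representations are covered only after quantization, whose error enters $\eta$.
- **Selection within the class.** The tournament searches $\mathcal F$ exhaustively, and the lower bound concerns learners that return a member of $\mathcal F$.
- **Logarithmic factors.** We do not determine them in general. In particular, the upper bound multiplies $\eta$ by a logarithm.

## 5 Conclusion

We determined the minimax information loss of discrete InfoMax learning up to logarithmic factors. Sufficient encoders can be found from polynomially fewer pairs than it takes to measure the information they keep. Natural next steps are a differentiable version of the score and an analogue for continuous codes.

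## References

- Baraud, Birgé and Sart (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*
- Batu, Fortnow, Rubinfeld, Smith and White (2013). Testing closeness of discrete distributions. *J. ACM*.
- Blumer, Ehrenfeucht, Haussler and Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Brown, Della Pietra, deSouza, Lai and Mercer (1992). Class-based n-gram models of natural language. *Comput. Linguist.*
- Canonne, Diakonikolas, Kane and Stewart (2018). Testing conditional independence of discrete distributions. *STOC*.
- Canonne, Jain, Kamath and Li (2022). The price of tolerance in distribution testing. *COLT*.
- Chan, Diakonikolas, Valiant and Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Dhillon, Mallela and Modha (2003). Information-theoretic co-clustering. *KDD*.
- Diakonikolas, Gouleakis, Kane, Peebles and Price (2021). Optimal testing of discrete distributions with high probability. *STOC*.
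- Diakonikolas and Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Ferro (2014). Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.*
- Grassberger (2003). Entropy estimates from insufficient samplings. arXiv preprint.
- Ji, Henriques and Vedaldi (2019). Invariant information clustering for unsupervised image classification and segmentation. *ICCV*.
- Jiao, Venkat, Han and Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*.
- Kimpara, Frongillo and Waggoner (2023). Proper losses for discrete generative models. *ICML*.
- Lin and Mei (2025). A statistical theory of contrastive learning via approximate sufficient statistics. arXiv preprint.
- Linsker (1988). Self-organization in a perceptual network. *Computer*.
- McAllester (2018). Information theoretic co-training. arXiv:1802.07572.
- McAllester and Stratos (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
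- Oko, Lin, Cai and Mei (2025). A statistical theory of contrastive pre-training and multimodal generative AI. arXiv preprint.
- Shamir, Sabato and Tishby (2010). Learning and generalization with the information bottleneck. *Theoret. Comput. Sci.*
- Tishby, Pereira and Bialek (1999). The information bottleneck method. *Allerton*.
- Valiant and Valiant (2011). Estimating the unseen. *STOC*.
- van den Oord, Li and Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

# Supplementary Material

| Part | Contents |
|---|---|
| A. Preliminary | Notation and proofs of the main statements |
| B. Regret of the Score | Properness and conversion to information loss |
| C. Fluctuation of the Score | Concentration of one comparison |
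| D. Lower Bounds | Proof of Theorem 1(b) |
| E. Auxiliary Lemmas | Budgets, harmonic numbers and Poisson tails |

## A Preliminary

### A.1 Appendix notation

The letters $C$ and $c$ denote positive absolute constants. We write $\mathbb E_P$ for expectation over a fresh pair, with the data fixed.

Fix a triple $(g,g',h)$, with $m(x)$ as in Section 2.1. Put $A=g(X)$, $B=h(Y)$, $m_a=m_g(a)$ and $\mu_a=nP(A=a)$. Let $q_x$ and $p_a$ be the laws of $B$ given $X=x$ and given $A=a$.

A code $a$ of $g$ is *regular* if $c_a\ge\tau$ and $\mu_a/2<c_a<2\mu_a$. Then $\mu_a/16<m_a<\mu_a/4$. Let $G$ be the set of inputs whose codes under $g$ and $g'$ are both regular. It depends only on the pilot sample. Since $1/m(x)$ is at most the sum of the two inverse budgets,
$$
\nu:=\mathbb E_P\Big[\mathbf 1_G\frac{K}{m(X)}\Big]\le\frac{32K^2}{n}. \tag{3}
$$

Let $U(z):=\mathbb EH_{\mathrm{Poi}(z)}$. The population score and its regret are
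$$
S_m(p,b):=U(mp_b)+\frac1m\sum_{b'}(1-e^{-mp_{b'}})-1,
\qquad
\mathrm{Reg}_m(q,p):=\sum_bq_b\,[S_m(q,b)-S_m(p,b)],
$$
with $S_0:=0$. Define
$$
\sigma:=\mathbb E_P\big[\mathbf 1_G\,\mathrm{Reg}_{m(X)}(q_X,p_A)\big],
\qquad
\Gamma(x,b):=S_{m(x)}(q_x,b)-\widehat S^{g,h}_{m(x)}(g(x),b),
$$
and let $\widehat\sigma$ be the validation average of $\Gamma(X_i,h(Y_i))$. We write $\sigma[g|g',h]$ when the triple matters. Because $m(x)$ is symmetric in $g$ and $g'$,
$$
T_X(g',g;h)=\widehat\sigma[g|g',h]-\widehat\sigma[g'|g,h]. \tag{4}
$$

Let $\mathcal E_0$ be the event that $|M_{a,k}-k/8|\le\sqrt{18\ell k/8}$ for all $a$ and $k$. Since $k/8\ge18\ell$, it implies $M_{a,k}\le k/4$. Bernstein's inequality for Poisson variables gives $\Pr(\mathcal E_0^c)\le2KNe^{-6\ell}\le e^{-4\ell}$.

### A.2 Proof of Proposition 1

By the chain rule and data processing,
$$
\mathcal L(f)=I(X;Y\mid g(X))+I(g(X);Y\mid h(Y))\le I(X;Y\mid g(X))+I(X;Y\mid h(Y)).
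$$
The equality and its mirror image, applied to $f^\star$, show that $I(X;Y\mid g^\star(X))$ and $I(X;Y\mid h^\star(Y))$ are at most $\eta$. Data processing then gives the second claim. Since $g(X)$ is a function of $X$,
$$
I(X;Y\mid g(X))\le I(X;h^\star(Y)\mid g(X))+I(X;Y\mid h^\star(Y)).
$$
Adding the mirror inequality gives the first claim. ∎

### A.3 Proof of Theorem 1

Part (b) is proved in Appendix D. For part (a), let $z\ge0$ and $t=3d+z$. Apply Lemma 3 to all triples, of which there are at most $2^{3d}$ per view. Outside an event of probability $Ce^{-z}$, on $\mathcal E_0$, every triple satisfies
$$
|\widehat\sigma-\sigma|\le\frac\sigma2+\zeta,
\qquad \zeta:=C\,\frac{\sqrt{tD}+t\ell^2}{N},
\qquad P(X\notin G)\lesssim\frac{K\ell+t}{N}.
$$

Lemma 1 and Proposition 1 give $\sigma[g^\star|g',h']\le\eta$ for all $g'$ and $h'$. By (4), $T_X(g',g^\star;h')\le\frac32\eta+2\zeta$, and likewise for $T_Y$. So the objective in (2) is at most $\frac32\eta+2\zeta$ at $f^\star$, and hence at $\widehat f=(\widehat g,\widehat h)$. Taking $f^\star$ as the challenger to $\widehat f$,
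$$
\tfrac12\sigma[\widehat g|g^\star,h^\star]-\tfrac32\eta-2\zeta
\le T_X(g^\star,\widehat g;h^\star)\le\tfrac32\eta+2\zeta .
$$
Thus $\sigma[\widehat g|g^\star,h^\star]\le6\eta+8\zeta$. For this triple, (3) and $\sqrt D\le K$ give
$$
\sigma+\sqrt{\sigma\nu}\lesssim(1+z)\Big(\Phi+\frac{\ell K\sqrt d+\ell^2d}{N}\Big).
$$

Apply Lemma 2 with $\delta=\Phi\ge1/N$. It bounds $I(X;h^\star(Y)\mid\widehat g(X))$ by $C(1+z)$ times the right side of (a). The other view is symmetric, so Proposition 1 gives the same bound for $\mathcal L(\widehat f)$. Integrating over $z$ proves (a), because $\mathcal E_0^c$ contributes at most $\ell e^{-4\ell}\le1/N$.

For the last claim, use $\mathcal L\le\ell$ if $\Phi\ge1$. Otherwise $d<N$, so either $d\le D$ or $d>K^2$. In both cases $K\sqrt d/N\le\Phi$. ∎

**Remark 1 (Infinite classes).** Suppose $\mathcal F$ is countable and has at most $2^d$ restrictions to any $2N$ pairs. Use $N$ extra pairs and keep one representative of each restriction. Let $\alpha$ be the probability that $f^\star$ and its representative disagree. The double-sampling bound of Blumer et al. (1989) gives $\Pr(\alpha>z)\le2^{d+1-zN/2}$ for $z\ge8/N$, so $\mathbb E\alpha\lesssim d/N$.

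By Fano's inequality, the representative loses at most $\eta+2\alpha\log(eK/\alpha)$. This has expectation at most $\eta+C\ell d/N$. Since $\Phi$ is concave in $\eta$, the tournament on the representatives has expected loss $O(\ell^4\min\{1,\Phi\})$.

### A.4 Proof of Proposition 2

For $\eta=0$, the equation $\Phi=\epsilon$ has a solution of order
$$
\min\{K^{4/3}d^{1/3}\epsilon^{-4/3},\ K^{3/2}d^{1/4}\epsilon^{-1}\}+d/\epsilon .
$$
Multiplying $N$ by $z\ge1$ divides $\Phi$ by at least $z^{3/4}$. Theorem 1 therefore gives the three regimes by comparing these terms.

Now let $d\le K^2/\log^{12}K$ and $N=zK^{4/3}d^{1/3}$. If $z\le1$, then $D=N$ and part (b) gives $\mathcal R\gtrsim1$. If $z\ge1$, then $\Phi\le2z^{-3/4}$ and $\ell\lesssim\log(ez)\log K$. The remainder in part (a) is then $O(\log^3(ez)/z)$. So the upper bound tends to zero as $z\to\infty$, uniformly in $K$ and $d$. ∎

### A.5 Proof of Proposition 3

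Let $X=(V,W)$ and $Y=(V,W')$. Here $V$ is a fair bit, $W$ and $W'$ are uniform on $[K]$, and all three are independent. The class contains the sufficient pair $(V,V)$ and the pair $(W,W')$, which loses $\log2$.

The empirical information of the first pair is at most $\log2$. That of the second is at least $\log(K^2/N)-Z$, where $Z$ is the sum of the KL divergences of its two empirical marginals from uniform. Bounding KL by $\chi^2$ gives $\mathbb EZ\le2K/N\le2$. So with probability at least $1/2$, the second pair scores at least $\log200-4>\log2$ and is selected. ∎

## B Regret of the Score

Write $\mathrm{kl}(x,y)=x\log(x/y)-x+y$. For probability vectors $q$ and $p$, put
$$
v_b:=\frac{(q_b-p_b)^2}{q_b+p_b},\qquad w_b:=\frac{(q_b-p_b)^2}{q_b+p_b+1/m},
$$
with $0/0=0$. Note that $\sum_bv_b\le2$.

**Lemma 1 (Unbiasedness and properness).** *If $\xi_{ab}\sim\mathrm{Poi}(m_ap_a(b))$ for all $b$, then the score (1) has mean $S_m(p_a,b)$. For all $q$, $p$ and $m>0$,*
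$$
\frac12\sum_bw_b\le\sum_b\mathrm{kl}\Big(q_b+\frac1m,\,p_b+\frac1m\Big)\le\mathrm{Reg}_m(q,p)\le\mathrm{KL}(q\|p).
$$

*Proof.* Thinning a $\mathrm{Poi}(\lambda)$ variable $\xi$ at rate $\rho$ gives a $\mathrm{Poi}(\rho\lambda)$ variable. Hence $\mathbb Eu_\rho(\xi)=U(\rho\lambda)$ and $\mathbb E\pi_\rho(\xi)=1-e^{-\rho\lambda}$, which proves the first claim.

Next, $U'(z)=\mathbb E[1/(1+\mathrm{Poi}(z))]=(1-e^{-z})/z$. Differentiating $q_bU(ms)+(1-e^{-ms})/m-s$ in $s$ yields
$$
\mathrm{Reg}_m(q,p)=\sum_b\int_{p_b}^{q_b}(q_b-s)\,\frac{1-e^{-ms}}{s}\,ds .
$$
The three inequalities follow because, on the range of integration,
$$
\frac1{q_b+p_b+1/m}\le\frac1{s+1/m}\le\frac{1-e^{-ms}}s\le\frac1s. \qquad\blacksquare
$$

From now on, $v_b$ and $w_b$ are evaluated at $q=q_X$, $p=p_A$ and $m=m(X)$. Put $\Delta:=\mathbb E_P[\mathbf 1_G\sum_bv_b]$.

**Lemma 2 (From regret to information).** *We have $\Delta\le2\sigma+\sqrt{2\sigma\nu}$. For every $\delta>0$,*
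$$
I(X;B\mid A)\lesssim\delta+(\sigma+\sqrt{\sigma\nu})\log(e+1/\delta)+P(X\notin G)\log(e+K/\delta).
$$

*Proof.* Since $w_b\le m(q_b+p_b)^2$,
$$
v_b=w_b+\frac{w_b}{m(q_b+p_b)}\le w_b+\sqrt{w_b/m}.
$$
Lemma 1 gives $\mathbb E_P[\mathbf 1_G\sum_bw_b]\le2\sigma$. The first claim follows by Cauchy–Schwarz.

For the second, let $\phi_b:=q_b\log\frac{q_b}{p_b+\delta/K}-q_b+p_b$. Since $\mathbb E_P[q_X\mid A]=p_A$,
$$
I(X;B\mid A)=\mathbb E_P\sum_b\phi_b+\mathbb E_P\sum_bp_b\log\Big(1+\frac{\delta}{Kp_b}\Big)\le\mathbb E_P\sum_b\phi_b+\delta .
$$
Outside $G$, use $\sum_b\phi_b\le\log(K/\delta)$.

On $G$, if $q_b\le2p_b$, then $\phi_b\le(q_b-p_b)^2/p_b\le3v_b$. If $q_b>2p_b$, then $q_b\le6v_b$. In this case, the bounds $\frac{q_b}{q_b+1/m}\le\frac{w_b}{v_b}\le1$ and $\frac{p_b+1/m}{p_b+\delta/K}\le1+\frac K{m\delta}$ give
$$
\frac{q_b}{p_b+\delta/K}\le\frac{q_b+1/m}{p_b+1/m}\Big(1+\frac1\delta\Big)\Big(1+\frac{Kw_b}{mv_b}\Big).
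$$
Using $\log(1+z)\le\sqrt z$, we obtain
$$
\phi_b\le\mathrm{kl}\Big(q_b+\frac1m,\,p_b+\frac1m\Big)+6v_b\log\Big(1+\frac1\delta\Big)+6\sqrt{w_b\,\frac{Kv_b}m}.
$$
Sum over $b$ and integrate over $G$. The first terms contribute at most $\sigma$, by Lemma 1. The last contribute at most $6\sqrt{2\sigma\cdot2\nu}$, by Cauchy–Schwarz. The bound on $\Delta$ handles the rest. ∎

## C Fluctuation of the Score

**Lemma 3 (One comparison).** *Fix $(g,g',h)$ and $t\ge1$. Outside an event of probability $Ce^{-t}$, on $\mathcal E_0$,*
$$
|\widehat\sigma-\sigma|\le\frac\sigma2+C\,\frac{\sqrt{tD}+t\ell^2}N,
\qquad P(X\notin G)\lesssim\frac{K\ell+t}N .
$$

*Proof.* **Step 1: ideal counts.** Extend the reference labels of each code $a$ to an infinite independent sequence with law $p_a$. Let $\xi^\circ_{ab}$ count label $b$ among the first $M_{a,c_a}$ entries. Given the pilot sample, these counts are independent Poisson variables with means $\lambda_{ab}=m_ap_a(b)$. Cells with mean zero can be ignored. Let $\Gamma^\circ$ be $\mathbf 1_G\Gamma$ computed from these counts.

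Apply Lemma 5 to $g$ and $g'$. It gives the stated bound on $P(X\notin G)$. It also shows that, on $\mathcal E_0$, we have $\Gamma=\Gamma^\circ$ except on inputs of total probability $O(t/n)$. Both functions are $O(\ell)$ on $\mathcal E_0$. Hence
$$
|\mathbb E_P\Gamma-\mathbb E_P\Gamma^\circ|\lesssim\frac{t\ell}n,
\qquad
\mathbb E_P\Gamma^2\le\mathbb E_P(\Gamma^\circ)^2+\frac{Ct\ell^2}n. \tag{5}
$$

**Step 2: the reference sample.** By Lemma 1, $\mathbb E_P\Gamma^\circ$ has mean $\sigma$ given the pilot sample. Up to a term determined by the pilot sample,
$$
n\,\mathbb E_P\Gamma^\circ=-\sum_{a\text{ regular}}\ \sum_b\frac{\mu_a}{m_a}F_{ab}(\xi^\circ_{ab}),
$$
where, with $\rho=m(X)/m_a$,
$$
F_{ab}(k):=\mathbb E_P\big[\mathbf 1_G\big(m_aq_X(b)\,u_\rho(k)+\pi_\rho(k)/\rho-k\big)\bigm|A=a\big].
$$
We have
$$
u_\rho(k)-u_\rho(k-1)=\rho\,\mathbb E\frac1{1+\mathrm{Bin}(k-1,\rho)}=\frac{\pi_\rho(k)}k .
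$$
So the expression inside $F_{ab}$ has increment
$$
\frac{m_aq_X(b)-k}{k}\,\pi_\rho(k)+\rho(1-\rho)^{k-1}.
$$
The last term lies in $[0,1/k]$. Therefore
$$
|F_{ab}(k)-F_{ab}(k-1)|\le\frac{|k-\lambda_{ab}|+1+\beta_{ab}}k,
$$
where $\beta_{ab}:=m_a\mathbb E_P[\mathbf 1_G|q_X(b)-p_a(b)|\mid A=a]\le2\lambda_{ab}$.

Cauchy–Schwarz gives $\beta_{ab}^2/\lambda_{ab}\le2m_a\mathbb E_P[\mathbf 1_Gv_b\mid A=a]$, so these ratios sum to at most $n\Delta$. By Lemma 2, (3) and $\Delta\le2$, we have $n\Delta\lesssim n\sigma+D$. Also $\sum_{a,b}\min\{\lambda_{ab},1\}\le D$ and $\mu_a/m_a\le16$. Lemma 7(a) and Chernoff's bound now give, with probability at least $1-2e^{-t}$,
$$
n\,|\mathbb E_P\Gamma^\circ-\sigma|\lesssim\sqrt{t(D+n\sigma)}+t\ell. \tag{6}
$$

**Step 3: the second moment.** Work on $\mathcal E_0$. Fix $x\in G$, and put $a=g(x)$, $q=q_x$ and $p=p_a$. The middle terms of the population score and of the ideal score both lie in $[0,\min\{2,K/m\}]$. Their last terms differ by $O(\sqrt{\ell/m_a})$. For their first terms, use Lemma 6 together with
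$$
\frac1{1+z'}\le\frac1{1+z}+\Big|\log\frac{1+z}{1+z'}\Big|,
\qquad
\Big|\log\frac{1+\rho\lambda}{1+\rho\xi}\Big|\le\Big|\log\frac{1+\lambda}{1+\xi}\Big| .
$$
This gives
$$
|\Gamma^\circ(x,b)|\lesssim
\Big|\log\frac{1+mq_b}{1+mp_b}\Big|
+\Big|\log\frac{1+\lambda_{ab}}{1+\xi^\circ_{ab}}\Big|
+\frac1{1+mq_b}+\min\Big\{1,\frac Km\Big\}+\sqrt{\frac\ell{m_a}} .
$$
We bound the contribution of each term to $n\,\mathbb E_P(\Gamma^\circ)^2$.

- For $z,z'\in[1,1+n]$, we have $|\log(z/z')|\le3\ell|z-z'|/(z+z')$. So $q_b$ times the square of the first term is at most $9\ell^2w_b$. Its contribution is $O(\ell^2n\sigma)$.
- The second contributes at most $16\sum_{a,b}\lambda_{ab}\log^2\frac{1+\xi^\circ_{ab}}{1+\lambda_{ab}}$. By Lemma 7(b), this is $O(D+t\ell^2)$ with probability at least $1-e^{-t}$.
- Since $\sum_bq_b(1+mq_b)^{-2}\le\min\{1,K/m\}$, the third and fourth contribute $O(n\min\{1,\nu\})=O(D)$.
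- The fifth contributes $O(\min\{n,K\ell\})=O(D+\ell^2)$.

Together with (5), this gives $n\,\mathbb E_P\Gamma^2\lesssim D+\ell^2(n\sigma+t)$.

**Step 4: the validation sample.** Condition on everything else. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$
n\,|\widehat\sigma-\mathbb E_P\Gamma|\lesssim\sqrt{tD}+\ell\sqrt{tn\sigma}+t\ell .
$$
Add (5) and (6), and use $C\ell\sqrt{tn\sigma}\le n\sigma/2+C^2t\ell^2/2$. ∎

## D Lower Bounds

It suffices to prove each of the four terms in Theorem 1(b) separately, capped at one. For the term $\eta$, take a class of constant encoders and a law with $I(X;Y)=\eta$.

### D.1 A common construction

Let $k=\lfloor(K-1)/2\rfloor$ and $Q=k^2\asymp K^2$. Take
$$
\mathcal X=\{*\}\cup\big([k]\times\{\pm1\}\times\{0,\dots,d\}\big),
\qquad
\mathcal Y=\{*\}\cup\big([k]\times\{\pm1\}\big).
$$
For $\theta\in\{\pm1\}^d$, with $\theta_0=1$, put $g_\theta(i,v,j)=(i,v\theta_j)$ and $g_\theta(*)=*$. The class consists of the pairs $f_\theta=(g_\theta,\mathrm{id})$.

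Each law is a mixture of the point $(*,*)$ and $Q$ *cells* $(i,i')\in[k]^2$. In a cell, $X=(i,V,J)$ and $Y=(i',V')$. Here $V$ is a fair sign. Independently, $J=0$ with probability $1/2$, and otherwise $J$ is uniform on $[d]$. Each cell has a fixed sign $s$ and one of three types.

- *Neutral:* $V'$ is an independent fair sign.
- *Aligned:* $V'=sV\theta_J$.
- *Opposed*, used only when $d=1$: as aligned, with $\theta_1$ replaced by $-\theta_1$.

The loss of $f_{\theta'}$ is $I(X;Y\mid g_{\theta'}(X))$. Given $i$, the index $i'$ is independent of $(V,J)$, so the loss is a weighted sum over cells. Neutral cells contribute nothing. An aligned cell contributes the binary entropy of $\Pr(\theta'_J\ne\theta_J)\le1/2$. Hence
$$
\mathcal L(f_{\theta'})\ge\log2\cdot P(\text{aligned})\,\frac{\#\{j:\theta'_j\ne\theta_j\}}d,
\qquad
\mathcal L(f_\theta)=\log2\cdot P(\text{opposed}). \tag{7}
$$

Throughout, $\theta$ is uniform. For the search term, give one aligned cell probability $\min\{1,d/N\}$ and put the rest on $(*,*)$. Each $j\in[d]$ is unobserved with probability at least $(1-\frac1{2N})^N\ge\frac12$. So any learner errs on $\theta_j$ with probability at least $1/4$, and (7) gives $\mathcal R\gtrsim\min\{1,d/N\}$.

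For the other two terms, give each cell a random intensity and type, and a fair sign. These are i.i.d. across cells and independent of $\theta$. Give $(*,*)$ intensity $32N$, and normalize to obtain $P$. The *Poisson data* of a cell consist of a Poisson number of its points, with mean equal to its intensity.

**Lemma 4 (Reduction to one cell).** *Suppose that:*

1. *a cell is aligned with intensity $\lambda$ with probability at least $0.95$;*
2. *its expected intensity is at most $2N/Q$;*
3. *its intensity times the indicator of being opposed has mean at most $\eta N/Q$;*
4. *flipping any one $\theta_j$ changes the law of its Poisson data, averaged over the prior, from $P_+$ to $P_-$ with $\sum(\sqrt{P_+}-\sqrt{P_-})^2\le1/(25Q)$.*

*Then $\mathcal R\gtrsim\lambda Q/N$.*

*Proof.* Let $\Omega$ be the event that the aligned intensity is at least $\lambda Q/2$, the total cell intensity is at most $20N$, and the opposed intensity is at most $10\eta N$. Three uses of Markov's inequality give $\Pr(\Omega)\ge0.7$. On $\Omega$, Assumption 2 holds by (7), and $P(\text{aligned})\ge\lambda Q/(104N)$.

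Generate the Poisson data of all cells and of $(*,*)$. Except with probability $e^{-4N}\le0.02$, there are at least $N$ points. In that case, give the learner $N$ of them in random order. These are independent draws from $P$. Otherwise return any fixed encoder pair.

Squared Hellinger distance is subadditive over cells, so flipping $\theta_j$ changes the law of the data by at most $1/5$ in total variation. The error probability on $\theta_j$ is therefore at least $0.4$. With probability at least $0.08$, this error occurs on $\Omega$ and with enough points. Apply (7). ∎

### D.2 The code-pair term

If $d>Q$, this term is $O(d/N)$, so assume $d\le Q$. Put
$$
\kappa=\frac{\min\{N,Q\}}{20Q},
\qquad
\lambda=c\min\Big\{\frac NQ,\ \Big(\frac{d\kappa}Q\Big)^{1/4}\Big\}\le c .
$$
A cell is neutral with intensity $1$ with probability $\kappa$. Otherwise it is aligned with intensity $\lambda$. Conditions 1–3 hold.

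For condition 4, record the number $r$ of points, their indices $J_1,\dots,J_r$, and their products $VV'$. The signs $V$ are independent of this record and of $\theta$. In a neutral cell, the products are uniform on $\{\pm1\}^r$. In an aligned cell, they are uniform on $\pm(\theta_{J_1},\dots,\theta_{J_r})$.

Flipping $\theta_j$ matters only if some, but not all, indices equal $j$. This needs $r\ge2$, and has probability at most $r/(2d)$ given $r$. In that case four sign patterns change probability by $1/2$. Both $P_+$ and $P_-$ dominate $\kappa$ times the neutral law, so
$$
\sum(\sqrt{P_+}-\sqrt{P_-})^2
\le\frac1{4\kappa}\sum_{r\ge2}\frac{(\lambda^r/r!)^2}{e^{-1}/r!}\cdot\frac r{2d}\cdot2^r
\lesssim\frac{\lambda^4}{\kappa d}\le\frac{c^4}Q .
$$
Condition 4 holds for small $c$. Lemma 4 gives $\mathcal R\gtrsim\min\{1,K(dD)^{1/4}/N\}$.

### D.3 The cross term

If $\eta>Q/N$, this term is $O(\eta)$, so assume $0<\eta\le Q/N$. Since $\mathcal R$ is nondecreasing in $d$, take $d=1$. Put $L=\lceil4\ell\rceil$, $z_j=j^2/L^2$ for $j\in[L]$, and
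$$
\lambda=c\min\Big\{\frac1{L^2},\ \frac NQ,\ \frac1L\sqrt{\frac{\eta N}Q}\Big\}.
$$
The Lagrange coefficients $\alpha_j=\prod_{i\ne j}\frac{z_i-\lambda}{z_i-z_j}$ satisfy
$$
|\alpha_j|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2 .
$$
Set $\omega_j=\alpha_je^{z_j-\lambda}\lambda^2/z_j^2$. Interpolating the polynomial $z^{r-2}$ gives
$$
e^{-\lambda}\lambda^r=\sum_j\omega_je^{-z_j}z_j^r,\qquad 2\le r\le L+1. \tag{8}
$$

Give weight $1$ to an aligned cell of intensity $\lambda$. Give weight $|\omega_j|$ to a cell of intensity $z_j$, which is opposed if $\omega_j>0$ and aligned otherwise. Normalize these weights to a prior. Since
$$
\sum_j|\omega_j|\le6\lambda^2L^4,\qquad\sum_j|\omega_j|z_j\le9\lambda^2L^2,
$$
conditions 1–3 hold for small $c$.

Flipping $\theta_1$ exchanges the aligned and opposed laws. Given at most one point, those laws agree. For $2\le r\le L+1$ points, (8) shows that the two types have equal total probability. So $P_+$ and $P_-$ agree on all data with at most $L+1$ points. Every intensity is at most $1$, so their squared Hellinger distance is at most $2/(L+2)!\le1/(25Q)$.

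Lemma 4 and $\eta\le Q/N$ now give $\mathcal R\gtrsim\min\{1,\ell^{-2}\sqrt{\eta Q/N}\}$. This completes the proof of Theorem 1(b). ∎

## E Auxiliary Lemmas

Let $r_a$ be the number of reference points with code $a$. Call $a$ *exceptional* if it has one of three defects:

1. $c_a\ge\max\{2\mu_a,\tau\}$;
2. $\mu_a\ge\tau/2$ and $c_a\le\mu_a/2$;
3. $\mu_a\ge\tau/2$ and $r_a\le\mu_a/2$.

**Lemma 5 (Budgets).** *Fix $g$ and $t\ge1$. With probability at least $1-3e^{1-t}$, its exceptional codes have total probability at most $72t/n$. Every other code either has zero budget and $\mu_a<2\tau$, or is regular. In the second case, $M_{a,c_a}\le r_a$ on $\mathcal E_0$.*

*Proof.* Fix a defect and a set $\mathcal S$ of codes. Apply Chernoff's bound to the total count in $\mathcal S$. The probability that every code in $\mathcal S$ has defect 1 is at most $\exp(-\frac16\sum_{\mathcal S}\max\{2\mu_a,\tau\})$. For defects 2 and 3, it is at most $\exp(-\frac18\sum_{\mathcal S}\mu_a)$, and it is zero unless every $\mu_a\ge\tau/2$.

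In each case, the probability is at most $\exp(-\frac1{24}\sum_{\mathcal S}(\mu_a+\tau))$. Summing over sets with $\sum_{\mathcal S}\mu_a\ge24t$ gives at most $e^{-t}(1+e^{-6\ell})^K\le e^{1-t}$. This proves the first claim.

Now let $a$ be non-exceptional. If $c_a<\tau$, the absence of defect 2 forces $\mu_a<2\tau$. If $c_a\ge\tau$, the absence of defects 1 and 2 makes $a$ regular. Then $\mu_a>\tau/2$, so $r_a>\mu_a/2>c_a/4\ge M_{a,c_a}$ on $\mathcal E_0$. ∎

**Lemma 6 (Harmonic numbers).** *If $Z$ is binomial or Poisson with mean $z$, and $\gamma$ is Euler's constant, then*
$$
0\le\log(1+z)+\gamma-\mathbb EH_Z\le\frac4{1+z}.
$$

*Proof.* Both families satisfy $\mathbb E[1/(1+Z)]\le\min\{1,1/z\}$. Jensen's inequality gives
$$
\log\max\{1,z\}\le\mathbb E\log(1+Z)\le\log(1+z).
$$
The two ends differ by at most $\min\{1,1/z\}$. Combine this with $0\le\log(1+k)+\gamma-H_k\le1/(1+k)$. ∎

**Lemma 7 (Poisson cells).** *Let $\xi\sim\mathrm{Poi}(\lambda)$ with $0<\lambda\le N$.*

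*(a) Suppose $0\le\beta\le2\lambda$ and $|F(k)-F(k-1)|\le(|k-\lambda|+1+\beta)/k$ for all $k\ge1$. For $|s|\le c/\ell$,*
$$
\log\mathbb Ee^{s(F(\xi)-\mathbb EF(\xi))}\le Cs^2\big(\min\{\lambda,1\}+\beta^2/\lambda\big).
$$

*(b) Let $\Xi=\lambda\log^2\frac{1+\xi}{1+\lambda}$. For $0\le s\le c/\ell^2$, we have $\log\mathbb Ee^{s\Xi}\le Cs\min\{\lambda,1\}$.*

*Proof.* Taylor's theorem gives, for any integrable $Z$,
$$
\log\mathbb Ee^{s(Z-\mathbb EZ)}\le\tfrac12s^2\,\mathbb E[Z^2e^{|sZ|}]. \tag{9}
$$
Suppose first that $\lambda\le1$. Then $|F(\xi)-F(0)|\le4\xi$ and $\mathbb E[\xi^2e^\xi]\lesssim\lambda$, so (9) proves (a). Also $\Xi\le\lambda(1+\xi)$, so the Poisson generating function proves (b).

Now let $\lambda>1$. Put $z=\xi/\lambda$ and $\Psi=\lambda(z\log z-z+1)$. Chernoff's bound gives $\Pr(\Psi>y)\le2e^{-y}$. With $k_0=\lceil\lambda\rceil$, summing increments gives
$$
|F(\xi)-F(k_0)|\le(|\xi-\lambda|+2+\beta)\,|H_\xi-H_{k_0}| .
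$$

If $z\ge1/2$, then $|H_\xi-H_{k_0}|\le|\log z|+1/\lambda$. On this range, $\lambda(z-1)\log z$ and $\lambda\log^2z$ are $O(\Psi)$, and $|z-1|\lesssim1+\Psi$.

If $z<1/2$, then $\Psi\ge\lambda/8$. In this case $|F(\xi)-F(k_0)|\lesssim\lambda\log(e\lambda)$ and $\Xi\le\lambda\log^2(1+\lambda)$.

In both cases,
$$
|F(\xi)-F(k_0)|\lesssim(1+\Psi)\min\{\ell,1+\Psi\}+\beta\sqrt{\Psi/\lambda},
\qquad
\Xi\lesssim\Psi\min\{\ell^2,1+\Psi\}.
$$

Write $F(\xi)-F(k_0)=Z_1+Z_2$, with $|Z_1|$ and $|Z_2|$ bounded by constant multiples of the two respective terms. For $|s|\le c/\ell$,
$$
\mathbb E[Z_1^2e^{2|sZ_1|}]\lesssim\mathbb E[(1+\Psi)^4e^{\Psi/2}]\lesssim1 .
$$
The variable $Z_2$ is sub-Gaussian with parameter $O(\beta/\sqrt\lambda)$. Cauchy–Schwarz and (9) prove (a). For $0\le s\le c/\ell^2$, the same tail bound gives $\mathbb Ee^{s\Xi}\le1+s\,\mathbb E[\Xi e^{s\Xi}]\le1+Cs$, which proves (b). ∎
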